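\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eo}[1]{\mathbf{E_{0_{#1}}}}
\newcommand{\Es}[1]{\mathbf{E_{#1}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the universality of semimonotone matrices of exact order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which matrices occur inside (strictly) semimonotone matrices of exact order $k$. For every $k\ge1$ and every $n\ge(r+1)(4k^2+2k+1)-1$, we border an arbitrary $r\times r$ matrix $M$ to an explicit $n\times n$ matrix that is (strictly) semimonotone of exact order $k$ if and only if $M$ is (strictly) semimonotone. For $k=1$, order $2r+1$ suffices. We deduce that recognizing almost (strictly) semimonotone matrices is coNP-complete. The same holds for every fixed exact order $k\ge1$, and more generally for polynomial-time computable $k=k(n)\ge1$ with $n-k\ge n^{\varepsilon}$, where $\varepsilon>0$ is fixed. In contrast, symmetric matrices of fixed exact order $k\geq 1$ are recognizable in polynomial time. We also show that, when $n$ is large enough, the spectrum of a matrix of exact order $k$ can contain any prescribed self-conjugate list of nonzero numbers. Finally, we show that universality fails for $n/2<k<n$, where all principal minors of order at most $n-k$ are nonnegative.
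\end{abstract}

\maketitle

\section{Introduction}

A real square matrix $A$ is semimonotone if every nonzero vector $z\ge0$ has a positive entry $z_i$ with $(Az)_i\ge0$, and strictly semimonotone if the last inequality can be made strict. These are the matrices whose linear complementarity problem has a unique solution for every positive (resp., nonnegative) right-hand side \cite{CPS}. They include the $\mathbf{P_0}$ ($\mathbf{P}$) and the (strictly) copositive matrices, and they are hard to recognize \cite{MK,Tseng}.

Both properties pass to principal submatrices, so it is natural to study their minimal violators. These are the almost (strictly) semimonotone matrices of Tsatsomeros and Wendler \cite{TW,Wendler}, who considered the problems of detecting and constructing them. Chauhan and Dubey \cite{CD26} recently placed these matrices in a hierarchy. An $n\times n$ matrix is (strictly) semimonotone of exact order $k$ if its (strictly) semimonotone principal submatrices are precisely those of order at most $n-k$. Their aim was a new characterization of (strictly) semimonotone matrices. They described the $3\times3$ matrices of exact order two, studied the $\mathbf{Z}$-matrices of that exact order, and pointed out that even examples are difficult to produce for larger $k$.

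The known results suggest that matrices of positive exact order are much simpler than general semimonotone matrices. An almost semimonotone matrix has a nonpositive inverse \cite{TW}. If it is symmetric, then its proper principal submatrices are positive semidefinite, and it can be recognized by linear algebra. This goes back to the work of Cottle, Habetler and Lemke \cite{CHL} and V\"aliaho \cite{Val} on copositive matrices. A related conjecture of Wendler \cite{Wendler} was shown in \cite{CD23} to hold for symmetric matrices and to fail in part without symmetry. To our knowledge, it has remained open how much of the symmetric structure survives in general, and whether exact order can be detected efficiently, even for $k=1$.

We answer both questions. Our main result, Theorem~\ref{thm:main}, shows that for each $k\ge1$, \emph{every} (strictly) semimonotone matrix of order $r$ is a principal submatrix of a (strictly) semimonotone matrix of exact order $k$ and of order $O(rk^2)$. The border is explicit and, apart from one scalar, does not depend on the given matrix. This characterizes the (strictly) semimonotone matrices in terms of any one exact order. It also shows that each level of the hierarchy contains the whole difficulty of semimonotonicity. In particular, recognition is coNP-complete for every fixed $k\ge1$. When $k=k(n)$ is polynomial-time computable and $n-k(n)$ is nondecreasing, we obtain a dichotomy: assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, recognition takes polynomial time exactly when $n-k(n)$ is bounded.

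Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:univ} contains the construction and its consequences for eigenvalues and for decompositions of semimonotone matrices. Section~\ref{sec:complexity} treats recognition. Section~\ref{sec:large} shows that universality fails when $k>n/2$.

\section{Preliminaries}\label{sec:prelim}

All matrices are real, and inequalities between vectors or matrices are entrywise. We write $[n]=\{1,\dots,n\}$, $e$ for a vector of ones, $e_i$ for the $i$th unit vector, and $J=ee^T$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$. We use the norm $\|M\|=\max_i\sum_j|m_{ij}|$. The support of a vector is the set of indices of its nonzero entries.

A $\mathbf{P_0}$ ($\mathbf{P}$)-matrix has nonnegative (positive) principal minors, and a $\mathbf{Z}$-matrix has nonpositive off-diagonal entries. The classes of semimonotone and strictly semimonotone matrices are denoted by $\mathbf{E_0}$ and $\mathbf{E}$. The empty matrix belongs to both. It is convenient to name the vectors that violate the definitions.

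\begin{definition}
A nonzero vector $z\ge0$ is a \emph{weak witness} for $A$ if $(Az)_i\le0$ whenever $z_i>0$. It is a \emph{strong witness} if $(Az)_i<0$ whenever $z_i>0$.
\end{definition}

Thus $A_{\alpha\alpha}\notin\mathbf{E_0}$ (resp., $A_{\alpha\alpha}\notin\mathbf{E}$) if and only if $A$ has a strong (resp., weak) witness with support in $\alpha$. Strong witnesses survive small perturbations of $A$, and nonzero limits of weak witnesses are weak witnesses. Hence $\mathbf{E_0}$ is closed and $\mathbf{E}$ is open. Multiplying the rows of $A$ by positive numbers does not change its witnesses.

\begin{definition}[\cite{CD26}]
Let $1\le k<n$. A matrix $A\in\R^{n\times n}$ is \emph{(strictly) semimonotone of exact order $k$} if $A_{\alpha\alpha}$ is (strictly) semimonotone precisely when $|\alpha|\le n-k$. We then write $A\in\Eo{k}$ (resp., $A\in\Es{k}$). For $k=1$, such a matrix is called \emph{almost (strictly) semimonotone}.
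\end{definition}

We will use the following known results.

\begin{theorem}[\cite{CPS}, Section 3.9]\label{thm:basic}
The classes $\mathbf{E_0}$ and $\mathbf{E}$ are closed under transposition. A symmetric matrix is (strictly) semimonotone if and only if it is (strictly) copositive.
\end{theorem}

\begin{theorem}[\cite{TW}, Corollary 5.4]\label{thm:TW}
An almost semimonotone matrix is nonsingular, and its inverse is nonpositive.
\end{theorem}

\begin{theorem}[\cite{MS}]\label{thm:MS}
If $H$ is the adjacency matrix of a graph with clique number $\omega$, then $x^T(J-H)x\ge(e^Tx)^2/\omega$ for all $x\ge0$.
\end{theorem}

\begin{theorem}[\cite{FP}]\label{thm:FP}
If $M$ is not a $\mathbf{P_0}$-matrix, then there is $x\ne0$ such that $x_i(Mx)_i<0$ whenever $x_i\ne0$.
\end{theorem}

The problem LCP$(q,A)$ asks for $z\ge0$ with $w=q+Az\ge0$ and $z^Tw=0$. The next result is needed only in Section~\ref{sec:large}.

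\begin{theorem}[\cite{CPS}, Section 6.1]\label{thm:degree}
Suppose that no principal minor of $A$ vanishes. There is an integer $\deg A$ such that, for all $q$ outside a finite union of hyperplanes,
\[
\deg A=\sum_{\alpha}\sgn\det A_{\alpha\alpha},
\]
where $\alpha$ runs over the supports of the solutions of LCP$(q,A)$ and the empty determinant is $1$.
\end{theorem}

\section{Construction of Semimonotone Matrices of Exact Order $k$}\label{sec:univ}

We begin with exact order one, where the construction is small and its mechanism is easy to see. We then treat arbitrary $k$.

\subsection{Matrices of Exact Order One}

\begin{theorem}\label{thm:one}
Let $M\in\R^{r\times r}$, let $\lambda>0$ satisfy $\lambda\ge8r\|M\|$, and put
\begin{equation}\label{eq:one}
A=\begin{bmatrix} M&\lambda I&-\lambda e\\ -I&I&0\\ e^T&-2e^T&r-\frac12\end{bmatrix}\in\R^{(2r+1)\times(2r+1)}.
\end{equation}
Then $A$ is almost (strictly) semimonotone if and only if $M$ is (strictly) semimonotone.
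\end{theorem}

\begin{proof}
Necessity is clear, since $M$ is a proper principal submatrix of $A$. Write vectors as $z=(x,t,t_0)$ with $x,t\in\R^r$. For $\tau=1/(6r)$, the positive vector $z=(e,(1-\tau)e,1)$ satisfies
\[
Az=\bigl(Me-\lambda\tau e,\ -\tau e,\ -\tfrac16\bigr)<0.
\]
So $A$ is not semimonotone. It remains to show that a witness for $A$ with a zero entry yields a witness of the same kind for $M$.

Let $z$ be a weak witness with a zero entry. Suppose that $t_0>0$, and normalize $t_0=1$. Put $\xi=\max_ix_i$, $\theta=\xi/(8r)$ and $c_i=x_i-2t_i+1$. The second block row gives $t_i\le x_i$ for all $i$. If $t_i>0$, then $x_i>0$, and the first block row gives $t_i\le1+\theta$. This bound is trivial if $t_i=0$. Therefore, for all $i$,
\[
c_i\ge-\theta\qquad\text{and}\qquad c_i\ge x_i-1-2\theta .
\]
The last row gives $\sum_ic_i\le\frac12$. Hence $\xi-1-(r+1)\theta\le\frac12$, and $(r+1)\theta\le\xi/4$ implies $\xi\le2$. Since $z$ has a zero entry and $t\le x$, some $t_i$ vanishes, and for this index $c_i\ge1$. Then $\sum_ic_i\ge1-r\theta\ge\frac34$, a contradiction.

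Thus $t_0=0$. We still have $t\le x$, so $x\ne0$. Since $(Mx)_i\le(Az)_i$ for $i\in[r]$, the vector $x$ is a weak witness for $M$, and it is strong if $z$ is.
\end{proof}

\begin{example}
Taking $M=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ and $\lambda=48$, we obtain
\[
A=\begin{bmatrix}1&2&48&0&-48\\2&1&0&48&-48\\-1&0&1&0&0\\0&-1&0&1&0\\1&1&-2&-2&\frac32\end{bmatrix}\in\Es{1}\cap\Eo{1}.
\]
The vector $(12,12,11,11,12)^T$ is a strong witness, and the leading principal minor of order two is negative.
\end{example}

\begin{remark}
The order $2r+1$ is optimal up to one. By Theorem~\ref{thm:TW}, an almost semimonotone matrix that contains the $r\times r$ zero matrix has order at least $2r$.
\end{remark}

\begin{remark}
For $M=0$ and $\lambda=1$, the solution of $Az=-(a,b,q_0)$ is
\[
t_0=2(e^Ta+e^Tb+q_0),\qquad t=t_0e-a,\qquad x=t+b,
\]
so $A^{-1}<0$. Dividing the first block row of \eqref{eq:one} by $\lambda$ and using continuity, we see that $A^{-1}<0$ for every $M$ once $\lambda$ is large. Hence the necessary condition in Theorem~\ref{thm:TW} carries no information about $M$.
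\end{remark}

\subsection{Matrices of Arbitrary Exact Order}

The following is our main result. It determines all (strictly) semimonotone principal submatrices of the bordered matrix.

\begin{theorem}\label{thm:main}
Let $k,r\ge1$ and $n\ge(r+1)(4k^2+2k+1)-1$. There are explicit matrices $B,C,D$, depending only on $n,k,r$ and with entries in $\frac12\mathbb{Z}\cap[-n^2,n^2]$, that have the following property. Let $M\in\R^{r\times r}$, let $\lambda>0$ satisfy $\lambda\ge4r\|M\|$, and put
\[
A=\begin{bmatrix}M&\lambda B\\ C&D\end{bmatrix}\in\R^{n\times n}.
\]
Then the following statements hold:
\begin{itemize}
\item[(a)] For $\alpha\subseteq[n]$ and $\beta=\alpha\cap[r]$, the matrix $A_{\alpha\alpha}$ is (strictly) semimonotone if and only if $|\alpha|\le n-k$ and $M_{\beta\beta}$ is (strictly) semimonotone.
\item[(b)] $A\in\Eo{k}$ if and only if $M\in\mathbf{E_0}$, and $A\in\Es{k}$ if and only if $M\in\mathbf{E}$.
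\end{itemize}
\end{theorem}

We first define $A$. Put
\[
p=2k,\qquad N=p(p+1),\qquad N_0=n-r(N+1).
\]
The assumption on $n$ says that $N_0\ge N$. Split $[n]\setminus[r]$ into sets $G_1,\dots,G_r$ of size $N$ and a set $G_0$ of size $N_0$. For $z\in\R^n$, write $x=(z_1,\dots,z_r)^T$ and
\[
t_j=\sum_{l\in G_j}z_l\quad(0\le j\le r),\qquad c_i=p^2x_i-t_i+(N+1)t_0\quad(1\le i\le r).
\]
The matrix $A$ is given by
\begin{align}
(Az)_i&=(Mx)_i+\lambda\bigl(t_i-(p+1)^2t_0\bigr), && i\in[r],\label{eq:R}\\
(Az)_l&=z_l-x_i-t_0, && l\in G_i,\ i\in[r],\label{eq:G}\\
(Az)_l&=N_0^2z_l-\bigl(N_0+k-\tfrac12\bigr)t_0+\sum_{i=1}^rc_i, && l\in G_0.\label{eq:G0}
\end{align}
It has the block form stated in the theorem, with the stated bound on the entries.

Each auxiliary coordinate of \eqref{eq:one} has been replaced by a group of coordinates, so that a witness can survive the loss of some of them. The rows \eqref{eq:G0} impose a budget of $k-\frac12$. The constants are chosen so that a zero entry costs about one unit of this budget, wherever it occurs. The next two lemmas make this precise. Neither assumes that $M$ is semimonotone. Both use the fact that, when $t_0=1$,
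\begin{equation}\label{eq:c}
c_i=p^2(x_i+1)-t_i+p+1.
\end{equation}

\begin{lemma}\label{lem:few}
A weak witness $z$ for $A$ with $t_0>0$ has at most $k-1$ zero entries.
\end{lemma}

\begin{proof}
Normalize $t_0=1$. Let $d_j$ be the number of zero entries of $z$ in $G_j$, and put $\xi=\max_ix_i$ and $\theta=\xi/(4r)$. Then $|(Mx)_i|\le\lambda\theta$ for all $i$. From \eqref{eq:G} and \eqref{eq:R} we obtain
\begin{align}
t_i&\le(N-d_i)(x_i+1)&&\text{for all }i\in[r],\label{eq:t1}\\
t_i&\le(p+1)^2+\theta&&\text{whenever }x_i>0.\label{eq:t2}
\end{align}
The largest entry of $z$ in $G_0$ is at least $1/(N_0-d_0)$, and $N_0^2/(N_0-d_0)-N_0\ge d_0$. So the corresponding row \eqref{eq:G0} gives
\begin{equation}\label{eq:budget}
d_0+\sum_{i=1}^rc_i\le k-\tfrac12 .
\end{equation}

We claim that
\begin{equation}\label{eq:cost}
c_i\ge d_i+1\quad\text{if }x_i=0,\qquad\qquad c_i\ge d_i-\theta\quad\text{if }x_i>0.
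\end{equation}
The first inequality is immediate from \eqref{eq:t1}. For the second, let $x_i>0$ and consider two cases.

\smallskip
\noindent\textbf{Case (i):} $d_i\ge p$. By \eqref{eq:c} and \eqref{eq:t1},
\[
c_i\ge(d_i-p)(x_i+1)+p+1\ge d_i+1 .
\]

\noindent\textbf{Case (ii):} $d_i<p$. We substitute $x_i+1\ge t_i/(N-d_i)$ in \eqref{eq:c} and then use \eqref{eq:t2}. Since $0<(p-d_i)/(N-d_i)<1$, this gives
\[
c_i\ge p+1-\frac{p-d_i}{N-d_i}\,t_i\ge p+1-\frac{(p-d_i)(p+1)^2}{N-d_i}-\theta=\frac{Nd_i}{N-d_i}-\theta\ge d_i-\theta .
\]
This proves \eqref{eq:cost}.

\smallskip
Next we bound $\xi$. If $\xi=x_j>0$, then \eqref{eq:t2} gives $c_j\ge p^2\xi-p-\theta$, while $c_i\ge-\theta$ for every other $i$. By \eqref{eq:budget},
\[
\bigl(4k^2-\tfrac14\bigr)\xi\le3k-\tfrac12 .
\]
Hence $\xi<1$, and so $r\theta<\frac14$. By \eqref{eq:cost} and \eqref{eq:budget}, the number of zero entries of $z$ is
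\[
d_0+\sum_{i=1}^rd_i+\bigl|\{i\in[r]:x_i=0\}\bigr|\le d_0+\sum_{i=1}^rc_i+r\theta<k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exist}
Every set $\alpha\subseteq[n]$ with $|\alpha|=n-k+1$ is the support of a strong witness for $A$.
\end{lemma}

\begin{proof}
Put $d_j=|G_j\setminus\alpha|$ and $\tau=1/(4r)$. Since $d_j\le k-1<p$, each set $G_j\cap\alpha$ has more than $p^2$ elements. Set $t_0=1$ and, for $i\in[r]$,
\[
(x_i,t_i)=\begin{cases}\Bigl(\dfrac{(p+1)^2}{N-d_i}-1,\ (p+1)^2-\tau\Bigr)&\text{if }i\in\alpha,\\[2ex] \bigl(0,\ N-d_i-\tau\bigr)&\text{if }i\notin\alpha.\end{cases}
\]
Let $z$ have first entries $x_1,\dots,x_r$, distribute each $t_j$ equally over $G_j\cap\alpha$, and put zeros elsewhere. For $i\in\alpha\cap[r]$ we have
\[
0<x_i=\frac{p+1+d_i}{N-d_i}\le\frac{3k}{4k^2}<1 .
\]
So $z\ge0$, and its support is $\alpha$. We check the three kinds of rows.

For $i\in\alpha\cap[r]$, we have $(Az)_i=(Mx)_i-\lambda\tau<0$, because $\|M\|\le\lambda\tau$ and $\max_jx_j<1$.

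For $l\in G_i\cap\alpha$ with $i\in[r]$, we have $(Az)_l=-\tau/(N-d_i)<0$.

Finally, $c_i=d_i+1+\tau$ if $i\notin\alpha$. If $i\in\alpha$, then \eqref{eq:c} gives
\[
c_i=\frac{N^2}{N-d_i}-N+\tau=d_i+\frac{d_i^2}{N-d_i}+\tau .
\]
Similarly, $N_0^2z_l-N_0=d_0+d_0^2/(N_0-d_0)$ for $l\in G_0\cap\alpha$. Since $\sum_{j=0}^rd_j+|[r]\setminus\alpha|=k-1$, it follows for these $l$ that
\[
(Az)_l\le(k-1)+\frac1{p^2}\sum_{j=0}^rd_j^2+r\tau-\Bigl(k-\frac12\Bigr)\le\frac{(k-1)^2}{4k^2}-\frac14<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $A_{\alpha\alpha}$ is (strictly) semimonotone. Then so is its principal submatrix $M_{\beta\beta}$, and $|\alpha|\le n-k$ by Lemma~\ref{lem:exist}.

Conversely, let $|\alpha|\le n-k$, and let $z$ be a weak witness for $A$ with support in $\alpha$. Then $z$ has at least $k$ zero entries, so $t_0=0$ by Lemma~\ref{lem:few}. If $x$ were zero, some $l\in G_1\cup\dots\cup G_r$ would have $(Az)_l=z_l>0$, which is impossible. Thus $x\ne0$. By \eqref{eq:R}, $(Mx)_i\le(Az)_i$ for all $i\in[r]$. Hence $x$ is a weak witness for $M$ with support in $\beta$, and it is strong if $z$ is. Therefore $A_{\alpha\alpha}$ is (strictly) semimonotone whenever $M_{\beta\beta}$ is.

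(b) This follows from (a), because $r\le n-k$.
\end{proof}

\begin{corollary}\label{cor:char}
Fix $k\ge1$. A matrix is (strictly) semimonotone if and only if, for some $n$, it is a principal submatrix of order at most $n-k$ of an $n\times n$ (strictly) semimonotone matrix of exact order $k$.
\end{corollary}

\subsection{Eigenvalues and Decompositions}

A $3\times3$ matrix in $\Eo{2}$ has exactly one negative eigenvalue, and the same was observed in \cite{CD26} for several larger examples. The next result shows that any nonzero eigenvalues of a real matrix, with any Jordan structure, can occur when $n$ is large.

\begin{corollary}\label{cor:spec}
Let $k\ge1$, let $X\in\R^{s\times s}$ be nonsingular, and let $n\ge(s+2)(4k^2+2k+1)-1$. Then some $n\times n$ matrix in $\Es{k}\cap\Eo{k}$ has an invariant subspace on which it is similar to $X$. In particular, for each $k$, the number of negative eigenvalues is unbounded on $\Es{k}\cap\Eo{k}$.
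\end{corollary}

\begin{proof}
Let $r=s+1$ and $V=\{x\in\R^r:e^Tx=0\}$. Regard $X$ as an operator on $V$, and let $\Pi$ be the orthogonal projection onto $V$. Choose $\gamma$ so that $M_0=\gamma J+X\Pi$ is entrywise positive, and choose $\lambda>4r\|M_0\|$. For small $\sigma>0$, the matrix
\[
M=M_0+\sigma\lambda N(X-\sigma I)^{-1}\Pi
\]
is positive, hence strictly semimonotone, and $\lambda\ge4r\|M\|$. Let $A$ be given by \eqref{eq:R}--\eqref{eq:G0}, and obtain $A'$ by multiplying its last $n-r$ rows by $\sigma$. Then $A'\in\Es{k}\cap\Eo{k}$.

For $x\in V$, put $y=-\sigma(X-\sigma I)^{-1}x\in V$. Let $z(x)\in\R^n$ agree with $x$ on $[r]$, equal $y_i$ on $G_i$ for $i\in[r]$, and vanish on $G_0$. The vector $A'z(x)$ equals $Mx+\lambda Ny=Xx$ on $[r]$. Its entries on $G_i$ are $\sigma(y_i-x_i)=(Xy)_i$, and its entries on $G_0$ are $\sigma e^T(p^2x-Ny)=0$. Thus $A'z(x)=z(Xx)$, and $x\mapsto z(x)$ is linear and injective.
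\end{proof}

Adding a nonnegative matrix preserves semimonotonicity. One may therefore hope to generate $\mathbf{E_0}$ in this way from a more structured class, such as the $\mathbf{P_0}$-matrices. The following result rules out every description of this kind by a class that is closed under taking principal submatrices.

\begin{corollary}\label{cor:dec}
Let $\mathcal{H}\subseteq\mathbf{E_0}$ be closed under taking principal submatrices. If every semimonotone matrix is the sum of a matrix in $\mathcal H$ and a nonnegative matrix, then $\mathbf{E}\subseteq\mathcal H$.
\end{corollary}

\begin{proof}
Let $M\in\mathbf{E}$, let $A$ be the matrix \eqref{eq:one}, of order $n=2r+1$, and put $A(s)=A+se_ne_n^T$ for $s\ge0$. All proper principal submatrices of $A(s)$ lie in $\mathbf{E}$. By Theorem~\ref{thm:basic}, every weak witness for $A(s)$ or $A(s)^T$ is therefore positive.

We have $A(s)\in\mathbf{E}$ for large $s$. Otherwise, as $s\to\infty$, weak witnesses of unit length would accumulate at a weak witness for $A$ with last entry zero. Let $s^*$ be the least $s$ with $A(s)\in\mathbf{E_0}$, and put $A^*=A(s^*)$. Since $s^*>0$ and $\mathbf{E}$ is open, $A^*\notin\mathbf{E}$. Hence there is $y>0$ with $y^TA^*\le0$.

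Choose $H\in\mathcal H$ with $H\le A^*$. As $H^T$ is semimonotone, no $v\ge0$ satisfies $H^Tv<0$. By Ville's theorem of the alternative, there is a nonzero $u\ge0$ with $Hu\ge0$. Then $A^*u\ge0$ and $y^TA^*u\le0$, so $A^*u=0$. Thus $u$ is a weak witness for $A^*$, and so $u>0$. Now $(A^*-H)u\le0$ forces $H=A^*$. Since $M$ is a principal submatrix of $A^*$, we conclude that $M\in\mathcal H$.
\end{proof}

\section{Recognition of Semimonotone Matrices of Exact Order $k$}\label{sec:complexity}

In this section, $k=k(n)$ is an integer function, computable in time polynomial in $n$, with $1\le k(n)<n$ for all large $n$. The \emph{recognition problem} asks whether a given rational $n\times n$ matrix lies in $\Eo{k}$. Everything below holds equally for $\Es{k}$.

\begin{theorem}\label{thm:complexity}
The recognition problem belongs to $\mathrm{coNP}$, and the following statements hold:
\begin{itemize}
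\item[(a)] If $n-k(n)\ge n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then it is $\mathrm{coNP}$-complete. In particular, this holds for every constant $k\ge1$.
\item[(b)] If $k\ge1$ is constant, then it cannot be solved in time $2^{o(n)}$ times a polynomial in the input length, unless the Exponential Time Hypothesis fails.
\item[(c)] If $n-k(n)$ is bounded, then it is solvable in polynomial time. If $n-k(n)$ is nondecreasing and unbounded, then it is not, unless $\mathrm{FPT}=\mathrm{W[1]}$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} handles small $k$, and a direct construction handles large $k$. We combine them in one reduction. The matrix $M$ below is the usual Motzkin--Straus encoding of the clique problem (see, for instance, \cite{dKP}).

\begin{lemma}\label{lem:reduction}
Let $\Gamma$ be a graph on $v$ vertices, and let $2\le s\le v$. Let $k\ge1$ and $n\ge k+s$, and suppose that
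\[
\text{\rm(i)}\ \ n\ge(v+1)(4k^2+2k+1)\qquad\text{or}\qquad\text{\rm(ii)}\ \ k\ge v .
\]
Then one can compute, in time polynomial in $n$, a rational $n\times n$ matrix $A$ that lies in $\Es{k}\cap\Eo{k}$ if $\Gamma$ has no clique of size $s$, and lies in neither class otherwise. Under {\rm(ii)}, $A$ can be taken to be a symmetric $\mathbf{Z}$-matrix.
\end{lemma}

\begin{proof}
(i) Let $H$ be the adjacency matrix of $\Gamma$, and put $M=(s-\frac12)(J-H)-J$. If $\Gamma$ has no clique of size $s$, then $M$ is strictly copositive by Theorem~\ref{thm:MS}, so $M\in\mathbf{E}$. If $\beta$ is a clique of size $s$, then $M_{\beta\beta}e=-\frac12e$, so $M\notin\mathbf{E_0}$. Now apply Theorem~\ref{thm:main} with $r=v$ and $\lambda=4v\|M\|$.

(ii) Put $m=n-k\ge s$. Add to $\Gamma$ a set of $m-s$ vertices adjacent to one another and to all vertices of $\Gamma$, and then add $k-v+s$ isolated vertices. The resulting graph has $n$ vertices. It has a clique of size $m$ if and only if $\Gamma$ has one of size $s$. With $\delta=1/(m(m+1))$, define
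\[
a_{ij}=\begin{cases}m-1-\delta&\text{if }i=j,\\ -1&\text{if $i$ and $j$ are adjacent},\\ -1+1/m&\text{otherwise}.\end{cases}
\]
If $|\alpha|=m+1$, or if $\alpha$ is a clique of size $m$, then $A_{\alpha\alpha}e\le-\delta e$, so $A_{\alpha\alpha}\notin\mathbf{E_0}$.

Now let $|\alpha|=m$, and suppose that $i,j\in\alpha$ are distinct and nonadjacent. Let $z$ equal $1-\delta$ at $i$ and $j$, and $1$ on the rest of $\alpha$. The entries of $A_{\alpha\alpha}z$ outside $\{i,j\}$ are at least $\delta$. Those at $i$ and $j$ are at least
\[
(m-1-\delta)(1-\delta)-\Bigl(m-1-\frac1m\Bigr)=\frac1m-\frac1{m+1}+\delta^2>0 .
\]
A $\mathbf{Z}$-matrix that maps a positive vector to a positive vector is a $\mathbf{P}$-matrix \cite[Section 3.11]{CPS}. Hence $A_{\alpha\alpha}\in\mathbf{E}$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Call a nonempty set $\alpha$ \emph{active} if it is the support of a strong witness (a weak witness, in the case of $\Es{k}$). This means that the linear system $z\ge e$, $A_{\alpha\alpha}z\le-e$ (resp., $A_{\alpha\alpha}z\le0$) is feasible, which can be decided in polynomial time. The matrix $A$ has exact order $k$ if and only if no set of size at most $n-k$ is active and every set of size $n-k+1$ is active. A single set violating this condition certifies a negative answer, so the problem is in coNP. If $n-k(n)$ is bounded, there are only polynomially many sets to examine. This proves the first assertion of (c).

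For the lower bounds, let $(\Gamma,s)$ be an instance of the clique problem with $v$ vertices and $2\le s\le v$. Put $n_v=(v+1)(4v^2+2v+1)$. If $n\ge n_v$, then (i) or (ii) of Lemma~\ref{lem:reduction} holds, whatever the value of $k(n)$. So the lemma applies to every sufficiently large $n\ge n_v$ with $n-k(n)\ge s$.

(a) Such an $n$ can be chosen polynomial in $v$. Since the clique problem is NP-complete, the recognition problem is coNP-hard.

(b) For constant $k$, condition (i) holds with $n=O(v)$. Under the Exponential Time Hypothesis, the clique problem cannot be solved in time $2^{o(v)}$ \cite{IPZ}.

(c) If $n-k(n)$ is nondecreasing and unbounded, we can take $n=\max\{n_v,f(s)\}$ for a computable function $f$. A polynomial-time recognition algorithm would then make the clique problem fixed-parameter tractable in $s$. That problem is W[1]-complete \cite{DF}.
\end{proof}

For symmetric matrices, the answer is different. Part (a) of the next result is a consequence of the classical theory of almost copositive matrices \cite{CHL,Val}. We include the short argument for comparison.

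\begin{proposition}\label{prop:sym}
For symmetric input, the following statements hold:
\begin{itemize}
\item[(a)] If $\min\{k(n),n-k(n)\}$ is bounded, then the recognition problem is solvable in polynomial time.
\item[(b)] If $\min\{k(n),n-k(n)\}\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then it is $\mathrm{coNP}$-complete, even for $\mathbf{Z}$-matrices.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We claim that a symmetric matrix $A$ lies in $\Eo{k}$ (resp., $\Es{k}$) if and only if every set of size $n-k+1$ is active and every principal submatrix of order $n-k$ is positive semidefinite (resp., definite). This requires $\binom n{k-1}+\binom nk$ polynomial-time tests.

Sufficiency is clear. For necessity, suppose that $y\ne0$ has at most $n-k$ nonzero entries and $y^TAy<0$ (resp., $\le0$). Take a strong (resp., weak) witness $z$ whose support has size $n-k+1$ and contains the support of $y$. Replacing $y$ by $-y$, assume that $z^TAy\le0$. By Theorem~\ref{thm:basic}, $y$ has a negative entry. So for some $t>0$, the vector $u=z+ty$ is nonnegative, nonzero, and has at most $n-k$ positive entries. But $u^TAu<0$ (resp., $\le0$), contrary to Theorem~\ref{thm:basic}.

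(b) Apply Lemma~\ref{lem:reduction}(ii) with $n$ polynomial in $v$ and $n^\varepsilon\ge v$.
\end{proof}

\section{Semimonotone Matrices of Exact Order $k>n/2$}\label{sec:large}

Theorem~\ref{thm:main} requires $n$ to be large compared with $k$. We now show that some requirement beyond $n\ge k+r$ is necessary.

\begin{theorem}\label{thm:rigid}
Let $n/2<k<n$, and let $A\in\R^{n\times n}$ belong to $\Eo{k}$ (resp., $\Es{k}$). Then every principal submatrix of $A$ of order at most $n-k$ is a $\mathbf{P_0}$ (resp., $\mathbf{P}$)-matrix.
\end{theorem}

The proof uses the degree of the LCP. This tool was applied by Sridhar \cite{Sridhar} to a different notion of exact order, defined by the signs of principal minors. Call a matrix \emph{generic} if none of its minors vanishes. For such a matrix, Theorem~\ref{thm:degree} has two consequences:
\begin{itemize}
\item[(D1)] If $y^TA<0$ for some $y>0$, then $\deg A=0$, since LCP$(q,A)$ is infeasible for $q<0$.
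\item[(D2)] If $A^{-1}>0$, then $\deg A=\sgn\det A$. Indeed, for $q=-Au$ with $u>0$, every solution satisfies $z=u+A^{-1}w>0$, so $w=0$ and $z=u$.
\end{itemize}

\begin{lemma}\label{lem:generic}
Let $A\in\R^{n\times n}$ be generic.
\begin{itemize}
\item[(a)] If $A\in\Eo{1}$, then $A^{-1}<0$ and $\det A<0$.
\item[(b)] If $A\in\Eo{2}$ and $n\ge3$, then $\det A<0$, and $A^{-1}$ has positive diagonal entries and negative off-diagonal entries.
\end{itemize}
\end{lemma}

\begin{proof}
For $q>0$, every nonzero solution of LCP$(q,A)$ is a strong witness.

(a) By Theorem~\ref{thm:TW} and genericity, $A^{-1}<0$. Applying (D1) with $y^T=-e^TA^{-1}$ gives $\deg A=0$. For $q>0$, the solutions are $0$ and $-A^{-1}q$. Hence $1+\sgn\det A=0$.

(b) Put $U=A^{-1}$. By (a), all principal minors of $A$ of order $n-1$ are negative, so every $u_{ii}$ has the sign of $-\det A$. Let $q>0$ be in general position. A nonzero solution has at most one zero entry, and a positive solution exists exactly when $Uq<0$. For $\alpha=[n]\setminus\{i\}$, consider the vector with $z_i=0$ and $z_\alpha=-A_{\alpha\alpha}^{-1}q_\alpha>0$. It has $w=w_ie_i$, and $Uw=Uq+z$ gives $u_{ii}w_i=(Uq)_i$. So it is a solution exactly when $(Uq)_i/u_{ii}>0$. If $\nu(q)$ is the number of positive entries of $Uq$, we obtain
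\begin{equation}\label{eq:deg}
\deg A=\begin{cases}1-\max\{\nu(q),1\}&\text{if }\det A<0,\\ 1-n+\max\{\nu(q),1\}&\text{if }\det A>0.\end{cases}
\end{equation}
In particular, $\max\{\nu(q),1\}$ does not depend on $q$.

We claim that $\nu(q)=0$ for some $q>0$ in general position. Suppose that one of the distinct hyperplanes $(Uq)_i=0$ meets the open positive orthant. Crossing it at a general point changes $\nu$ by one, so the two values are $0$ and $1$. If none of them meets the orthant, then each row of $U$ has the sign of its diagonal entry, so $U<0$ or $U>0$. In the latter case $\det A<0$, and \eqref{eq:deg} and (D2) give $1-n=-1$, which is false. This proves the claim. It follows that $\nu(q)\le1$ for all $q>0$ in general position.

Applying the claim to $A^T$ gives $q>0$ with $U^Tq<0$. Then (D1), with $y=-U^Tq$, shows that $\deg A=0$. As $n\ge3$, formula \eqref{eq:deg} excludes $\det A>0$. So $\det A<0$, and all $u_{jj}$ are positive. Taking $q$ close to $e_j$ shows that $u_{jj}$ is the only positive entry in column $j$.
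\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The set $\Es{k}\cap\Eo{k}$ is open. For small $\varepsilon>0$, it contains $A+\varepsilon I$ if $A\in\Eo{k}$, and it contains $A-\varepsilon I$ if $A\in\Es{k}$. The class $\mathbf{P_0}$ is closed, and adding $\varepsilon I$ to a $\mathbf{P_0}$-matrix gives a $\mathbf{P}$-matrix. It therefore suffices to prove the $\mathbf{P_0}$ property for a generic $A\in\Eo{k}$.

Let $|\alpha|=n-k+1$ and $j\notin\alpha$. The principal submatrix on $\alpha\cup\{j\}$ has exact order two. Its inverse $U$ satisfies $U_{\alpha j}=-A_{\alpha\alpha}^{-1}A_{\alpha j}u_{jj}$. Lemma~\ref{lem:generic} therefore gives
\begin{equation}\label{eq:signs}
A_{\alpha\alpha}^{-1}<0\qquad\text{and}\qquad A_{\alpha\alpha}^{-1}A_{\alpha j}>0 .
\end{equation}

Suppose that the conclusion fails. By Theorem~\ref{thm:FP}, there is a nonzero $x\in\R^n$ with at most $n-k$ nonzero entries such that $x_i(Ax)_i<0$ whenever $x_i\ne0$. Since $n<2k$, we may replace $x$ by $-x$ if necessary so that $\gamma=\{j:(Ax)_j>0\}$ has at most $k-1$ elements. The set $\beta=\{j:x_j>0\}$ is disjoint from $\gamma$, and all negative entries of $x$ lie in $\gamma$.

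Choose $\alpha$ with $\beta\subseteq\alpha\subseteq[n]\setminus\gamma$ and $|\alpha|=n-k+1$, and choose $i\in\alpha\setminus\beta$. Let $y^T$ be row $i$ of $-A_{\alpha\alpha}^{-1}$, extended by zeros. By \eqref{eq:signs}, $y$ is positive on $\alpha$, while $y^TA$ vanishes on $\alpha\setminus\{i\}$ and is negative outside $\alpha$. Consequently $y^T(Ax)\le0$, with strict inequality if $x$ has a positive entry. Also $(y^TA)x\ge0$, with strict inequality if $x$ has a negative entry. This contradicts $x\ne0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:generic} also confirms the conjecture of \cite{CD26} that every $A\in\Eo{2}$ of order $n\ge3$ has a negative determinant and a $\mathbf{Z}$-matrix as its inverse. Approximating $A$ by generic matrices as above gives $\det A\le0$. It also shows that the adjugate $F$ of $A$ has nonnegative off-diagonal entries and nonpositive diagonal entries. The diagonal entries are nonzero by Theorem~\ref{thm:TW}. If $\det A=0$, then $F$ has rank one, and $0\le f_{12}f_{23}f_{31}=f_{11}f_{22}f_{33}<0$, a contradiction. So $\det A<0$, and $A^{-1}=F/\det A$ is a $\mathbf{Z}$-matrix.
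\end{remark}

\begin{remark}
For fixed $r$, Theorem~\ref{thm:main} embeds every semimonotone $r\times r$ matrix as long as $k$ is at most a constant multiple of $\sqrt n$. By Theorem~\ref{thm:rigid}, this is impossible for $r\ge2$ and $k>n/2$. We do not know where the transition between these two ranges occurs.
\end{remark}

\end{document}
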